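# Hogwild Gaussian Gibbs Sampling Beyond Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Communication is often the main cost of running a sampler on many processors. Hogwild Gibbs sampling avoids most of it: each processor sweeps repeatedly over its own variables and learns the other processors' values only at occasional synchronizations. The resulting process need not be stable, so it is important to know for which models the strategy is safe.

For Gaussian models, Johnson, Saunderson, and Willsky [12] and Johnson [11, Theorems 7.6.6 and 7.6.7] proved stability for every partition and every number of local sweeps when the precision matrix $J$ is strictly generalized diagonally dominant. With $J$ scaled to have unit diagonal, this condition reads $\rho(|I-J|)<1$. It ignores cancellation between interactions, and a dense model on $n$ variables can violate it while lying within spectral distance $O(n^{-1/2})$ of the identity.

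The main contribution of this paper is a strictly weaker sufficient condition, together with a matching obstruction. Write $J=I-G-E$ with $\rho(|G|)\le\gamma$ and $\|E\|\le\epsilon$, and suppose no processor holds more than $b$ variables. We prove stability for all partitions, scan orders, and sweep counts, which may change over time, whenever

$$\gamma+\Lambda_0\,\epsilon\left(\gamma\log b+\sqrt{\log b}\right)<1,$$

where $\Lambda_0$ is an absolute constant. The case $E=0$ is the earlier theorem. The case $G=0$ enlarges the safe spectral distance from order $n^{-1/2}$ to order $(\log b)^{-1/2}$. For $\gamma$ bounded away from one, the condition is optimal up to a constant factor. For weak interactions we also find the exact constant: the critical spectral distance is asymptotically $1.041\ldots/\sqrt{\log b}$.

Section 2 reviews related work. Sections 3–5 give background, define the algorithm, and introduce the matrix that governs its behavior. Section 6 proves the stability and divergence results, and Section 7 uses the same framework to bound the covariance error.

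## 2 Related work

The mean of a Gaussian Hogwild process follows a two-stage linear solver, with block Jacobi outer iterations and Gauss–Seidel inner iterations. Frommer and Szyld [10] prove convergence of two-stage solvers for H-matrices with any number of inner iterations, and for convergent outer splittings with sufficiently many. Under arbitrary asynchronous delays the H-matrix condition is also necessary [7]. Our results show that synchronized outer iterations tolerate much more.

For positive definite systems, the results we know that allow every inner iteration count concern other splittings. They use a symmetric inner splitting [2], or arrange for the outer remainder to be positive semidefinite, for example by diagonal compensation [4, 6]. The Gauss–Seidel splitting is not symmetric, and the Hogwild remainder has trace zero, so it is semidefinite only when it vanishes. The two extreme cases are understood: one sweep gives the hybrid Gauss–Seidel smoother [3], and infinitely many give block Jacobi [11, Proposition 7.6.8]. Both extremes converge in our divergent examples.

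Analyses of asynchronous Gibbs sampling on discrete models [8, 9] use Dobrushin's condition, which also sums absolute influences. Analyses of randomized asynchronous solvers [1, 5] assume random coordinate choices and restrict the delay or step size in terms of absolute row sums.

We borrow several tools. Our energy identity is the one behind the classical Householder–John theorem. The reduction of a joint spectral radius to a norm, for families closed under adjoints, is also known; see [16]. Lemma 3.1 is due to Mathias [13]. Oswald [14] showed that triangular truncation can slow serial Gauss–Seidel on well-conditioned matrices, and our divergent examples build on that phenomenon.

## 3 Gaussian and matrix background

The target is $\mathcal N(\mu,\Sigma)$ with $\Sigma=J^{-1}\succ0$ and $\mu=J^{-1}h$. Gibbs updates commute with rescaling of coordinates, so we assume throughout that $J$ has unit diagonal.

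We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_J$ for the norm $(x^{\mathsf T}Jx)^{1/2}$ and its induced matrix norm, $\rho$ for the spectral radius, and $|X|$ for the entrywise absolute value. Logarithms are natural.

Let $\mathcal J(\gamma,\epsilon)$ be the set of positive definite matrices, of any order, of the form

$$J=I-G-E,\qquad \rho(|G|)\le\gamma,\qquad \|E\|\le\epsilon,$$

where $G$ and $E$ are real symmetric with zero diagonal. Note that $|X|\le|G|$ entrywise implies $\|X\|\le\gamma$.

The effect of a scan order is captured by the map $\mathcal Z(X)_{jl}\triangleq\operatorname{sign}(j-l)X_{jl}$.

**Lemma 3.1** (Mathias [13])**.** *If $b\ge2$ and $X$ has order at most $b$, then $\|\mathcal Z(X)\|\le\tau_b\|X\|$, where $\tau_b\triangleq1+\frac2\pi\log b$.*

*Proof.* For integers $r\ge1$,

$$\cot(\vartheta/2)\sin r\vartheta=1+2\sum_{k=1}^{r-1}\cos k\vartheta+\cos r\vartheta. \tag{3.1}$$

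Sum over $\vartheta_j=(2j-1)\pi/b$ for $1\le j\le b$, and use the symmetry $\vartheta\mapsto2\pi-\vartheta$. This gives $\operatorname{sign}(r)=\frac1{ib}\sum_j\cot(\vartheta_j/2)e^{ir\vartheta_j}$ for $|r|<b$. Hence $\mathcal Z(X)$ is a linear combination of conjugates of $X$ by diagonal unitaries, with total absolute weight

$$\frac1b\sum_j|\cot(\vartheta_j/2)|\le\frac4\pi\sum_{j\le b/2}\frac1{2j-1}\le\frac4\pi\Big(1+\frac12\log\frac b2\Big)\le\tau_b.\qquad\square$$

## 4 Hogwild Gibbs model

A *round* specifies a partition of $\{1,\dots,n\}$ into blocks $\mathcal I_1,\dots,\mathcal I_K$, a scan order on each block, and integers $q_1,\dots,q_K\ge1$. Processor $k$ performs $q_k$ Gibbs sweeps through $\mathcal I_k$ in the given order, holding all other variables at their values from the start of the round. The processors then synchronize.

A *schedule* is a deterministic sequence of rounds. This is Algorithm 7.1 of [11], except that we allow noncontiguous blocks, arbitrary scan orders, and unbounded sweep counts. We write $\mathcal F_b$ for the family of all rounds whose blocks have size at most $b$. The *reversal* of a round is obtained by reversing each of its scan orders.

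## 5 Gaussian analysis setup

Fix a round and list each block in its scan order. Split $J=M-A$, where $M\succ0$ is the block diagonal part of $J$. Split $M=B-C$, where $B$ is the lower triangular part of $M$ including the diagonal. Define

$$S\triangleq B^{-1}C,\qquad Z\triangleq\mathcal Z(M),\qquad N\triangleq B+C=I+Z.$$

The matrix $Z$ is skew-symmetric. For $J\in\mathcal J(\gamma,\epsilon)$ and a round in $\mathcal F_b$, treating $G$ and $E$ separately gives

$$\|M-I\|\le\|J-I\|\le\gamma+\epsilon,\qquad\|A\|\le\gamma+2\epsilon,\qquad\|Z\|\le\gamma+\tau_b\epsilon. \tag{5.1}$$

Since $S=I-B^{-1}M$ and $B+B^{\mathsf T}-M=I$, we have

$$M^{-1}-SM^{-1}S^{\mathsf T}=B^{-1}B^{-\mathsf T},\qquad M-S^{\mathsf T}MS=(I-S)^{\mathsf T}(I-S). \tag{5.2}$$

In particular $\rho(S)<1$. Expressions involving $q$ are read blockwise, with $q=q_k$ on block $k$. The matrix

$$W\triangleq\sum_{j=0}^{q-1}S^jB^{-1}=(I-S^q)M^{-1}$$

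is invertible. As in [11, (7.5.1)], the round acts by

$$x^{(t+1)}-\mu=T(x^{(t)}-\mu)+\xi^{(t)},\qquad T\triangleq S^q+WA=I-WJ,$$

where $\xi^{(t)}$ is independent centered Gaussian noise with covariance $\Sigma_{\rm inj}=\sum_{j<q}S^jB^{-1}B^{-\mathsf T}(S^j)^{\mathsf T}$.

Our analysis centers on the symmetric block diagonal matrix

$$H\triangleq W^{-1}+W^{-\mathsf T}-M,$$

which does not depend on $A$. It equals $I$ at $q=1$ and tends to $M$ as $q\to\infty$. Telescoping (5.2), and expanding $S^q=I-WM$ and $T=I-WJ$, we obtain

$$\Sigma_{\rm inj}=M^{-1}-S^qM^{-1}(S^q)^{\mathsf T}=WHW^{\mathsf T}, \tag{5.3}$$

$$J^{-1}-TJ^{-1}T^{\mathsf T}=W(H+A)W^{\mathsf T}. \tag{5.4}$$

Reversal transposes $B$, $C$, and $W$. It therefore replaces $T$ by $T'=I-W^{\mathsf T}J=J^{-1}T^{\mathsf T}J$, the adjoint of $T$ in the $J$ inner product. Thus

$$\|T\|_J^2=\rho(T'T). \tag{5.5}$$

The identities (5.4) and (5.5) hold for any symmetric $A$ with $J=M-A\succ0$, whatever its sparsity pattern.

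## 6 Convergence and correctness of means

Call a family of rounds *stable* if there are $c<\infty$ and $\theta<1$ such that $\|T_t\cdots T_1\|\le c\theta^t$ for all $t$ and all schedules drawn from it. This is the joint spectral radius condition used in [11, Theorem 7.6.7]. Under stability the initial state is forgotten, the means converge geometrically to $\mu$, and the covariances stay bounded by (5.3). For a constant schedule the iterates converge in distribution.

**Proposition 6.1.** *A family of rounds is stable if there is $\beta>0$ such that $H+A\succeq\beta I$ for each of its rounds. In that case*

$$\|T\|_J^2\le1-\frac{\beta}{\beta+\|A\|}\cdot\frac{\lambda_{\min}(J)}{\|B\|^2}. \tag{6.1}$$

*For a family closed under reversal, such as $\mathcal F_b$, the condition is also necessary.*

*Proof.* Put $\alpha=\beta/(\beta+\|A\|)$. Then

$$H+A\succeq\alpha(H-\|A\|I)+(1-\alpha)\beta I=\alpha H. \tag{6.2}$$

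By (5.3) and (5.4),

$$J^{-1}-TJ^{-1}T^{\mathsf T}\succeq\alpha\Sigma_{\rm inj}\succeq\alpha B^{-1}B^{-\mathsf T}\succeq\alpha\lambda_{\min}(J)\|B\|^{-2}J^{-1},$$

which is (6.1). Since $A$ and $B$ take finitely many values, the contraction is uniform.

Conversely, alternating a round with its reversal gives $\|T\|_J\le\theta$ by (5.5). Hence $W(H+A)W^{\mathsf T}\succeq(1-\theta^2)J^{-1}$. The matrices $W=(I-T)J^{-1}$ are uniformly bounded, so a common $\beta$ exists. □

It remains to bound $H$ from below uniformly in $q$.

### 6.1 A Fourier argument and a spectral condition

We first express $H$ as an average of squares. Write $c_j=\cos(\pi j/q)$ and $s_j=\sin(\pi j/q)$ for $0\le j<q$.

**Lemma 6.2.** *On a block with $q$ sweeps,*

$$H=\frac1q\sum_{j=0}^{q-1}R_j^*R_j,\qquad R_j\triangleq(c_jM+is_jN)^{-1}M.$$

*Proof.* Let $\omega_j=e^{-2\pi ij/q}$ and $X_j=(I-\omega_jS)^{-1}$. Averaging Neumann series gives $(I-S^q)^{-1}=\frac1q\sum_jX_j$. Therefore

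$$H=\frac1q\sum_j(MX_j+X_j^*M-M)=\frac1q\sum_jX_j^*(M-S^{\mathsf T}MS)X_j.$$

Now apply (5.2), and note that

$$(I-S)X_j=X_jB^{-1}M=(B-\omega_jC)^{-1}M,\qquad B-\omega_jC=e^{-i\pi j/q}(c_jM+is_jN).\qquad\square$$

We also need the scalar version. For $\operatorname{Re}y>0$, let $w=(y-1)/(y+1)$ and $f_q(y)\triangleq(1+w^q)/(1-w^q)$. The same averaging gives

$$\operatorname{Re}f_q(y)=\frac1q\sum_j\frac{1-|w|^2}{|1-\omega_jw|^2}=\frac1q\sum_j\frac{\operatorname{Re}y}{|c_j+is_jy|^2}. \tag{6.3}$$

For real $y>0$ we have $w^q\ge\min(0,w)$, and hence $f_q(y)\ge\min(1,y)$.

**Lemma 6.3.** *If $\nu\ge\sqrt{1+\|Z\|^2}$, then $H\succeq\min(I,M/\nu)$, where the minimum is applied to the eigenvalues of $M/\nu$.*

*Proof.* Work on one block, and let $Y=M^{-1}N$. Then $R_j^*R_j=P_j^{-1}$, where

$$P_j=(c_jI+is_jY)(c_jI+is_jY)^*.$$

Since $NN^{\mathsf T}=I+ZZ^{\mathsf T}\preceq\nu^2I$,

$$\tfrac12(P_j+\overline{P_j})=c_j^2I+s_j^2YY^{\mathsf T}\preceq c_j^2I+s_j^2\nu^2M^{-2}.$$

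The matrix $H$ is real, and inversion is operator convex and order reversing on positive definite matrices. Hence

$$H=\frac1q\sum_j\tfrac12\big(P_j^{-1}+\overline{P_j}^{\,-1}\big)\succeq\frac1q\sum_j(c_j^2I+s_j^2\nu^2M^{-2})^{-1}.$$

On an eigenvector of $M$ with eigenvalue $m$, put $y=\nu/m$. By (6.3), the right side acts as $f_q(y)/y\ge\min(1,m/\nu)$. □

**Theorem 6.4.** *A family of rounds, each satisfying $\sqrt{1+\|Z\|^2}\le\nu$, is stable if*

$$\frac{\lambda_{\max}(J)}{\lambda_{\min}(J)}<1+\frac1\nu.$$

*In particular, $\mathcal F_b$ is stable for every $J\in\mathcal J(\gamma,\epsilon)$ if*

$$(\gamma+\epsilon)\Big(1+2\sqrt{1+(\gamma+\tau_b\epsilon)^2}\Big)<1. \tag{6.4}$$

*Proof.* We have $M\succeq\lambda_{\min}(J)I$ and $\lambda_{\min}(J)\le1$. Lemma 6.3 gives

$$H+A=H+M-J\succeq\big((1+1/\nu)\lambda_{\min}(J)-\lambda_{\max}(J)\big)I,$$

so Proposition 6.1 applies. For the second claim put $\sigma=\gamma+\epsilon$ and use (5.1). The inequality $(1+\sigma)/(1-\sigma)<1+1/\nu$ is equivalent to $\sigma(1+2\nu)<1$. □

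For example, with $n=2^{20}$ variables, (6.4) covers every model with $\|J-I\|\le0.19$ under every schedule. For comparison, let $I-J=\epsilon\left(\begin{smallmatrix}0&O\\O^{\mathsf T}&0\end{smallmatrix}\right)$, where $O$ is a Hadamard matrix scaled to be orthogonal. Then $\rho(|I-J|)=\epsilon\sqrt{n/2}$, so generalized diagonal dominance already fails at $\epsilon=0.0014$.

### 6.2 A perturbation argument and the main sufficient condition

Theorem 6.4 does not cover $\gamma$ near one. To reach that range, we show that diagonal dominance leaves a margin in Proposition 6.1, and that the margin survives spectrally small perturbations.

**Lemma 6.5.** *If $J=I-G$ with $\rho(|G|)\le\gamma<1$, then $H+A\succeq(1-\gamma)I$ for every round.*

*Proof.* Fix $0\le t<1-\gamma$. Keeping $M$ and $W$ unchanged, set

$$A_t=A-tI,\qquad J_t=J+tI,\qquad T_t=I-WJ_t=S^q+WA_t.$$

The vector $r=(I-|G|-tI)^{-1}\mathbf 1$ is positive and satisfies $(|G|+tI)r\le\theta r$ for some $\theta<1$.

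The vector $T_tx$ is computed from $y=x$ by updates $y_j\leftarrow((I-M)y+A_tx)_j$, in which every coordinate is updated at least once. Suppose $|x|\le r$. Because $|I-M|+|A_t|=|G|+tI$, induction shows that $|y|\le r$ throughout, and that $|y_j|\le\theta r_j$ after each update of coordinate $j$.

Thus $T_t$ contracts the norm $\max_j|x_j|/r_j$, which is the norm used in [11]. The same argument applies to the reversal $T_t'$. By (5.5), $\|T_t\|_{J_t}^2=\rho(T_t'T_t)<1$, and then (5.4) gives $H+A-tI\succ0$. Let $t\uparrow1-\gamma$. □

The point of the next lemma is that its constant depends neither on $q$ nor on the smallest eigenvalue of $M$. The proof uses the standard contour method for sectorial matrices.

**Lemma 6.6.** *There is an absolute constant $\Lambda_1$ with the following property. Let $M,M_0\succ0$ be unit-diagonal blocks with the same scan order and sweep count. If $\|M\|,\|M_0\|\le2$ and $\|Z\|,\|Z_0\|\le1$, then*

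$$\|(H-M)-(H_0-M_0)\|\le\Lambda_1\big(\|M-M_0\|+\|Z-Z_0\|\big).$$

*Proof.* All implied constants in this proof are absolute. Let $X=N^{-1}M$, so that $S=(I+X)^{-1}(I-X)$. Then

$$W^{-1}-M=MS^q(I-S^q)^{-1}=N\psi(X),\qquad\psi(z)\triangleq\frac{z(1-z)^q}{(1+z)^q-(1-z)^q},$$

and $H-M$ is the sum of this matrix and its transpose. The singularity of $\psi$ at zero is removable. Its poles are nonzero numbers of the form $i\tan(\pi j/q)$, so they have modulus at least $\pi/q$.

Let $\mathcal D=\{|z|\le2,\ |\arg z|\le\pi/4\}$. For a complex unit vector $x$,

$$x^*(zN-M)x=(1+it)\Big(z-\frac m{1+it}\Big)$$

with $|t|\le1$ and $0<m\le2$, so that $m/(1+it)\in\mathcal D$. Hence the spectrum of $X$ lies in $\mathcal D$, and

$$\|(zI-X)^{-1}\|=\|(zN-M)^{-1}N\|\le\sqrt2/\operatorname{dist}(z,\mathcal D).$$

The same holds for $X_0=N_0^{-1}M_0$.

Let $\Gamma$ be the boundary of $\{|z|\le1/(2q)\}\cup\{|z|\le3,\ |\arg z|\le\pi/3\}$. It encloses $\mathcal D$ and no pole of $\psi$. On $\Gamma$ we have $\operatorname{dist}(z,\mathcal D)\ge|z|/4$. Also $\int_\Gamma|z|^{-2}|dz|=O(q)$.

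We claim that $|\psi|=O(1/q)$ on $\Gamma$. On the two segments and the outer arc,

$$\Big|\frac{1-z}{1+z}\Big|^2=1-\frac{4\operatorname{Re}z}{|1+z|^2}\le e^{-|z|/8},$$

so $|\psi(z)|\le|z|/(e^{q|z|/16}-1)\le16/q$. On the inner arc, $\psi(z)=z/(e^u-1)$ with $u=2q\operatorname{artanh}z$, and $8/9\le|u|\le10/9$. On this annulus $|e^u-1|$ is bounded away from zero, which proves the claim.

Cauchy's formula now gives $\|\psi(X_0)\|=O(1)$ and

$$\|\psi(X)-\psi(X_0)\|=\Big\|\frac1{2\pi i}\int_\Gamma\psi(z)(zI-X)^{-1}(X-X_0)(zI-X_0)^{-1}dz\Big\|=O(\|X-X_0\|).$$

Since $\|N^{-1}\|,\|N_0^{-1}\|\le1$, we have $\|X-X_0\|\le\|M-M_0\|+2\|Z-Z_0\|$. The result follows from

$$N\psi(X)-N_0\psi(X_0)=N\big(\psi(X)-\psi(X_0)\big)+(Z-Z_0)\psi(X_0).\qquad\square$$

We can now prove the main theorem.

**Theorem 6.7.** *There is an absolute constant $\Lambda_0$ such that the following holds. Let $b\ge2$ and $J\in\mathcal J(\gamma,\epsilon)$, and suppose*

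$$\gamma+\Lambda_0\,\epsilon\left(\gamma\log b+\sqrt{\log b}\right)<1. \tag{6.5}$$

*Then $\sup_{\mathcal F_b}\|T\|_J<1$. Hence Gaussian Hogwild Gibbs sampling is stable, with asymptotic mean $J^{-1}h$, for every sequence of partitions into blocks of size at most $b$, every choice of scan orders, and all sweep counts.*

*Proof.* Take $\Lambda_0=80(\Lambda_1+3)$, and note that $1+\tau_b\le4\log b$.

Suppose first that $\gamma<1/10$. Condition (6.5) gives

$$\epsilon\le2/\Lambda_0,\qquad\gamma\epsilon\log b\le1/\Lambda_0,\qquad\epsilon^2\log b\le1/\Lambda_0^2.$$

The left side of (6.4) is therefore at most

$$(3+2\gamma)(\gamma+\epsilon)+2\tau_b\epsilon(\gamma+\epsilon)\le3.2\Big(\frac1{10}+\frac2{\Lambda_0}\Big)+\frac8{\Lambda_0}+\frac8{\Lambda_0^2}<1.$$

Theorem 6.4 and Proposition 6.1 give the conclusion.

Now suppose $\gamma\ge1/10$. Then (6.5) gives

$$(1+\tau_b)\epsilon\le\frac{40(1-\gamma)}{\Lambda_0}=\frac{1-\gamma}{2(\Lambda_1+3)}.$$

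Run the same round on $J_0=I-G$, and mark its matrices with a subscript zero. By (5.1), Lemma 6.6 applies to each block, with $\|M-M_0\|\le\epsilon$ and $\|Z-Z_0\|\le\tau_b\epsilon$. Since $H+A=(H-M)+2M-J$,

$$\|(H+A)-(H_0+A_0)\|\le\Lambda_1(1+\tau_b)\epsilon+3\epsilon\le\frac{1-\gamma}2.$$

Lemma 6.5 gives $H+A\succeq\frac{1-\gamma}2I$, and Proposition 6.1 applies. □

Taking $\epsilon=0$ and $b=\max(n,2)$ recovers Theorems 7.6.6 and 7.6.7 of [11]. For a given block size, neither the number of variables nor the number of processors enters (6.5).

The logarithms are the price of allowing every scan order. By a theorem of Kashin, recorded in [15, Theorem 3], every symmetric $E$ has an ordering in which its strictly lower triangular part has norm at most an absolute constant times $\|E\|$. If all blocks inherit that ordering, the proof above runs with $b$ replaced by an absolute constant. A condition of the form $\gamma+O(\epsilon)<1$ then suffices for blocks of any size.

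### 6.3 The sharp threshold

We next determine where stability ends when interactions are weak. Let

$$c_*\triangleq\min_{0<\theta<\pi}\frac{\theta}{\sin^2\theta}=1.380\ldots,$$

and let $\theta_*$ be a minimizer. Then $c_*<2$, and $\sin^2\theta\le\theta/c_*$ for all $\theta\ge0$.

For $y\ne1$ with $\operatorname{Re}y>0$, write $(y+1)/(y-1)=e^{2(\alpha-i\varphi)}$ with $\alpha>0$ and $|\varphi|\le\pi/2$. Then $f_q(y)=\coth(q\alpha-iq\varphi)$, so

$$\operatorname{Re}f_q(y)=\frac{\sinh q\alpha\,\cosh q\alpha}{\sinh^2q\alpha+\sin^2q\varphi}. \tag{6.6}$$

The first lemma sharpens the constant in Lemma 6.3 when $M$ is close to $I$ and $Z$ is large.

**Lemma 6.8.** *If $\|M-I\|\le\sigma<1$, then $H\succeq(1-\sigma)^5\dfrac{c_*}{\|Z\|+4}\,I$.*

*Proof.* We first show that, for real $t$,

$$\operatorname{Re}f_q(1+it)\ge\frac{c_*}{|t|+4}. \tag{6.7}$$

This is clear at $t=0$, and by conjugation we may assume $t>0$. For $y=1+it$ we have $\tan2\varphi=2/t$ and $2\alpha=-\log\cos2\varphi\ge2\varphi^2$. Hence

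$$\varphi/\alpha\le1/\varphi\le2/\sin2\varphi=\sqrt{t^2+4}\le t+2.$$

By (6.6),

$$\frac1{\operatorname{Re}f_q(y)}\le\tanh q\alpha+\frac{\sin^2q\varphi}{q\alpha}\le1+\frac{t+2}{c_*}\le\frac{t+4}{c_*}.$$

Now work on one block. The matrix $\widetilde Z=M^{-1/2}ZM^{-1/2}$ is skew-symmetric, with norm at most $\|Z\|/(1-\sigma)$. Define

$$Q_j=c_jI+is_j(M^{-1}+\widetilde Z),\qquad\widehat Q_j=c_jI+is_j(I+\widetilde Z),$$

so that $R_j=M^{-1/2}Q_j^{-1}M^{1/2}$. The matrix $\widehat Q_j$ is normal and invertible, and its eigenvalues have imaginary part $s_j$. Thus $\|s_j\widehat Q_j^{-1}\|\le1$, and

$$\|\widehat Q_j^{-1}Q_j\|\le1+\|M^{-1}-I\|\le(1-\sigma)^{-1}.$$

It follows that $\|R_jx\|^2\ge(1-\sigma)^3\|\widehat Q_j^{-1}M^{1/2}x\|^2$. Average over $j$ in an orthonormal eigenbasis of $\widetilde Z$, using Lemma 6.2, (6.3), and (6.7). This gives

$$x^{\mathsf T}Hx\ge(1-\sigma)^3\frac{c_*}{\|\widetilde Z\|+4}\|M^{1/2}x\|^2\ge(1-\sigma)^5\frac{c_*}{\|Z\|+4}\|x\|^2.\qquad\square$$

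The second lemma constructs a block that attains this bound asymptotically. Its Gauss–Seidel sweep rotates one mode much faster than it damps it.

**Lemma 6.9.** *Let $b\to\infty$ and $\epsilon\to0$, with $\kappa\triangleq\frac2\pi\epsilon\log b\to\infty$. For large $b$ there are a symmetric unit-diagonal matrix $M$ of order at most $b$ with $\|M-I\|\le\epsilon$, a complex unit vector $v$, and a number $y$, such that $Nv=yMv$ and*

$$\operatorname{Re}y\to1,\qquad\operatorname{Im}y\sim\kappa,\qquad\|Mv-(1-\epsilon)v\|=o(\epsilon),\qquad v^{\mathsf T}v\to0.$$

*Proof.* Let $p=\lfloor b/2\rfloor$ and $e=p^{-1/2}\mathbf 1\in\mathbb R^p$. Let $V$ be the skew-symmetric circulant with $V_{jl}=p^{-1}\cot(\pi(j-l)/p)$ for $j\ne l$. By (3.1),

$$\sum_{r=1}^{p-1}\cot(\pi r/p)\sin(2\pi kr/p)=p-2k\qquad(1\le k<p).$$

Thus $Ve=0$ and the other eigenvalues of $V$ are $-i(1-2k/p)$, so $\|V\|\le1$.

The matrix $U=\mathcal Z(V)$ is symmetric. Since $\cot x=1/x+O(1)$ on $(0,\pi/2]$, its absolute row sums are $\frac2\pi\log p+O(1)$, and

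$$e^{\mathsf T}Ue=\frac2p\sum_{1\le r<p/2}\Big(1-\frac{2r}p\Big)\cot\frac{\pi r}p=\frac2\pi\log p+O(1).$$

Hence also $\|U\|=\frac2\pi\log p+O(1)$.

Put $\delta=\kappa^{-1/2}$, $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and $\Pi_0=ee^{\mathsf T}\otimes I_2$. Define, in lexicographic order,

$$M=I+\epsilon\big[(1-\delta)V\otimes\Omega-\Pi_0+p^{-1}I\big].$$

This matrix is symmetric with unit diagonal. On the two-dimensional range of $\Pi_0$ it acts as $m_0=1-\epsilon+\epsilon/p$. For large $b$ we have $1/p\le\delta<1$, so its other eigenvalues lie in $[m_0+\delta\epsilon,\,1+\epsilon]$.

We have $Z=\epsilon(1-\delta)U\otimes\Omega-\epsilon\mathcal Z(\Pi_0)$, and $\|\mathcal Z(\Pi_0)\|\le1$ by entrywise domination. Hence $\zeta\triangleq\|Z\|=(1-\delta)\kappa+O(\epsilon)$. The unit vector $u=e\otimes(1,i)^{\mathsf T}/\sqrt2$ lies in the range of $\Pi_0$ and satisfies $u^*(-iZ)u=\zeta+O(\epsilon)$.

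Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the Hermitian matrix $L=-iM^{-1/2}ZM^{-1/2}$, whose norm is at most $\zeta/m_0$. Testing on $u$, and applying the Courant–Fischer theorem on the kernel of $\Pi_0$, gives

$$\lambda_1=\zeta/m_0+O(\epsilon),\qquad\lambda_3\le\zeta/(m_0+\delta\epsilon).$$

Since $\zeta\delta\to\infty$, eventually $\lambda_1-\lambda_3>8\epsilon$.

The matrix $M^{-1}N$ is similar to the value at $t=1$ of

$$I+iL+t(M^{-1}-I),\qquad0\le t\le1.$$

Here $I+iL$ is normal and $\|M^{-1}-I\|\le2\epsilon$. By the Bauer–Fike theorem, all eigenvalues along this path lie in the discs of radius $2\epsilon$ centered at the points $1+i\lambda_j$. The connected component of their union that contains $1+i\lambda_1$ consists of at most two discs. By continuity it contains an eigenvalue at $t=1$. Thus $M^{-1}N$ has an eigenvalue

$$y=1+i\zeta/m_0+O(\epsilon).$$

Let $v$ be a unit eigenvector. Taking imaginary parts in $v^*Nv=y\,v^*Mv$ gives

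$$(\operatorname{Im}y)\,v^*Mv=v^*(-iZ)v\le\zeta. \tag{6.8}$$

Hence $v^*Mv\le m_0+O(\epsilon/\kappa)=1-\epsilon+o(\epsilon)$. Since $0\preceq M-(1-\epsilon)I\preceq2\epsilon I$, it follows that $\|Mv-(1-\epsilon)v\|^2=o(\epsilon^2)$.

The equality in (6.8) also gives $v^*(-iZ)v\sim\zeta$, and therefore $\|{-iZv}-\zeta v\|=o(\zeta)$. As $v^{\mathsf T}Zv=0$, we conclude that $v^{\mathsf T}v\to0$. □

**Theorem 6.10.** *Consider a sequence of parameters with $b\to\infty$, $\gamma\to0$, $\epsilon\to0$, and*

$$\epsilon(\gamma+2\epsilon)\log b\to\ell\in(0,\infty).$$

*Let $\ell_*\triangleq\pi c_*/2=2.167\ldots$. For all sufficiently large $b$:*

1. *If $\ell<\ell_*$, then $\mathcal F_b$ is stable for every $J\in\mathcal J(\gamma,\epsilon)$.*
2. *If $\ell>\ell_*$, then some $J\in\mathcal J(\gamma,\epsilon)$ has a round in $\mathcal F_b$ with $\rho(T)>1$. This round uses contiguous blocks, the natural scan order, and one common sweep count.*

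*Proof.* Put $a=\gamma+2\epsilon$ and $\kappa=\frac2\pi\epsilon\log b$. Then $a\kappa\to2\ell/\pi$ and $\kappa\to\infty$.

(1) By (5.1) and Lemma 6.8,

$$H+A\succeq\big((1-o(1))c_*/\kappa-a\big)I,$$

uniformly over models and rounds. The coefficient is eventually positive, so Proposition 6.1 applies.

(2) Multiply $\epsilon$ by a fixed factor slightly below one, and redefine $a$ and $\kappa$ accordingly, so that still $\liminf a\kappa>c_*$. It now suffices to construct a divergent model in $\mathcal J(\gamma,(1+o(1))\epsilon)$.

Take $M$, $v$, and $y$ from Lemma 6.9. Let $\Pi$ and $\Pi_M$ be the projections onto $\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ that are orthogonal in the Euclidean and $M$ inner products, respectively. The matrix $M\Pi_M$ is symmetric and equals $\Pi+O(\epsilon)$. Hence $P\triangleq\gamma M+2\epsilon M\Pi_M$ is symmetric and satisfies

$$Pv=aMv,\qquad P=\gamma I+2\epsilon\Pi+o(\epsilon).$$

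Use $K=b$ processors, let $F=(\mathbf 1\mathbf 1^{\mathsf T}-I_K)/(K-1)$, and set

$$J=I_K\otimes M+F\otimes P,\qquad G=-\gamma F\otimes I,\qquad E=I-J-G.$$

Both $G$ and $E$ are symmetric with zero diagonal, and $\rho(|G|)=\gamma$. The eigenvalues of $F$ are $1$ and $-1/(K-1)$, so

$$\|E\|\le\max\big(\|M-I+2\epsilon\Pi\|,\ \|M-I\|\big)+o(\epsilon).$$

The vectors $v$ and $\bar v$ are asymptotically orthonormal, so Lemma 6.9 gives $(M-I)\Pi=-\epsilon\Pi+o(\epsilon)$. Therefore

$$M-I+2\epsilon\Pi=\epsilon\Pi+(I-\Pi)(M-I)(I-\Pi)+o(\epsilon).$$

It follows that $\|E\|\le(1+o(1))\epsilon$, and in particular $J\succ0$.

Give each processor one copy of $M$. On each block, $Sv=wv$ with $w=(y-1)/(y+1)$. Also $J(\mathbf 1\otimes v)=(1+a)\,\mathbf 1\otimes Mv$. So $\mathbf 1\otimes v$ is an eigenvector of $T=I-WJ$ with eigenvalue

$$1-(1+a)(1-w^q)=\frac{f_q(y)-1-2a}{f_q(y)+1}.$$

Its modulus exceeds one exactly when $\operatorname{Re}f_q(y)<a$.

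In the notation of (6.6),

$$\alpha=\frac14\log\Big(1+\frac{4\operatorname{Re}y}{|y-1|^2}\Big)\sim\kappa^{-2},\qquad\varphi\sim\kappa^{-1}.$$

Choosing $q=\lceil\theta_*\kappa\rceil$ gives $\operatorname{Re}f_q(y)\sim\theta_*/(\kappa\sin^2\theta_*)=c_*/\kappa$, which is eventually less than $a$. □

At $\gamma=0$ the threshold is $\epsilon\sim\sqrt{\ell_*/(2\log b)}=1.041\ldots/\sqrt{\log b}$. Thus Hogwild Gibbs sampling can diverge on models whose condition number is arbitrarily close to one. Since $\|A\|\to0$, the same models converge with one sweep and with exact block samples. Two processors are enough for this behavior: taking $K=2$ in the construction only weakens the bound on $\|E\|$ to $(3+o(1))\epsilon$.

**Corollary 6.11.** *There is an absolute constant $\Lambda_2$ such that, if $\gamma+\epsilon<1$ and $\epsilon(\gamma\log b+\sqrt{\log b})\ge\Lambda_2$, then some $J\in\mathcal J(\gamma,\epsilon)$ has a round in $\mathcal F_b$ with $\rho(T)>1$.*

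*Proof.* Otherwise there is a sequence of parameters admitting no such model, along which $\epsilon(\gamma\log b+\sqrt{\log b})\to\infty$. Then $b\to\infty$ and $\epsilon(\gamma+2\epsilon)\log b\to\infty$. Multiply $\gamma$ and $\epsilon$ by a common factor, tending to zero, so that the last quantity equals $3$. This only shrinks the class $\mathcal J(\gamma,\epsilon)$, and Theorem 6.10(2) gives a contradiction. □

For $\gamma$ bounded away from one, both logarithmic terms in (6.5) therefore have the correct order. We do not claim that the joint dependence on $1-\gamma$ and $b$ is optimal as $\gamma\to1$.

## 7 Variances

The matrix $H$ also controls the stationary covariance $\Sigma_{\rm Hog}$ of a repeated round. Johnson [11, Section 7.7] studies this covariance to low order in $A$ and for exact block samples. The following bounds hold for every sweep count. They use (5.3), which accounts for the independent noise in each sweep and, for $q>1$, differs from the expression for $\Sigma_{\rm inj}$ printed there.

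**Proposition 7.1.** *If a round satisfies $-\eta H\preceq A\preceq\eta H$ with $\eta<1$, then*

$$\frac1{1+\eta}\,\Sigma\preceq\Sigma_{\rm Hog}\preceq\frac1{1-\eta}\,\Sigma.$$

*The hypothesis holds in the following cases:*

1. *For every round, with $\eta=\rho(|I-J|)$, if this number is less than one.*
2. *For every round in $\mathcal F_b$, if $J\in\mathcal J(\gamma,\epsilon)$ and (6.4) holds, with*

$$\eta=\frac{(\gamma+2\epsilon)\sqrt{1+(\gamma+\tau_b\epsilon)^2}}{1-\gamma-\epsilon}.$$

*Proof.* By (5.3), $H\succ0$. Hence $H+A\succ0$ and the round is stable. Iterating the covariance recursion and (5.4) gives

$$\Sigma_{\rm Hog}=\sum_{t\ge0}T^tWHW^{\mathsf T}(T^t)^{\mathsf T},\qquad\Sigma=\sum_{t\ge0}T^tW(H+A)W^{\mathsf T}(T^t)^{\mathsf T}.$$

Comparing the series term by term proves the bounds.

In case (1), changing the sign of $A$ changes neither $H$ nor $|I-J|$. Lemma 6.5 therefore gives $H\pm A\succeq(1-\eta)I$. Since $\|A\|\le\eta$, (6.2) gives $H\pm A\succeq(1-\eta)H$. Case (2) follows from Lemma 6.3 and (5.1). □

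Both bounds in case (1) are attained by two variables on two processors. There $\Sigma_{\rm Hog}=(I-G^2)^{-1}$ and $\Sigma=(I-G)^{-1}$, where $G=I-J$ has eigenvalues $\pm\eta$.

## 8 Summary

We have extended the stability guarantee for Gaussian Hogwild Gibbs sampling beyond generalized diagonal dominance. Our results are:

1. a sufficient condition that contains the earlier one and allows dense interactions to be measured in spectral norm (Theorem 6.7), with an explicit test for well-conditioned models (Theorem 6.4);
2. the exact asymptotic stability threshold for weak interactions, and optimality of the sufficient condition up to a constant when $\gamma$ is bounded away from one (Theorem 6.10 and Corollary 6.11);
3. an exact stability criterion for families closed under reversal (Proposition 6.1);
4. covariance bounds that are uniform in the number of sweeps (Proposition 7.1).

Two questions remain open here: the best condition as $\gamma\to1$, and the threshold when a processor changes its scan order between sweeps of the same round.
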